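\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{On Cartesian line sampling below the column sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovery guarantees for Cartesian line sampling of the Fourier transform ask for about as many lines as there are edges crossing a column of the image. We show that only the nearly parallel edges need to be counted, once a small convex curvature penalty is added to the total variation. If each column and each row meets at most $r$ edges of nearly the same direction, then $O(r\log^4N)$ random lines at frequencies of order $N$ give stable recovery at resolution $1/N$. For a piecewise constant image in general position, with any number of edges, three horizontal and three vertical lines and the mean value give an error that tends to zero as $N\to\infty$. On a class of images with $s$ edges of spread out directions, the error from $m$ lines is $s^2/(m^2N)$ per edge, up to $\log$ factors, and we prove that no $O(mN)$ continuous measurements of any kind can do better. On the same class, total variation minimization fails with every choice of fewer than $cs/\log N$ lines.
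\end{abstract}

\section{Introduction}

Compressed sensing \cite{CRT} is usually analysed for isolated Fourier samples. A Magnetic Resonance Imaging (MRI) scanner, however, measures the Fourier transform one line at a time, and the duration of a scan is governed by the number of lines \cite{LDP}. It is therefore natural to ask which property of an image determines how many lines are needed.

For total variation regularization, Poon \cite{Poon} gave the following answer. Suppose that each column of a discrete image contains at most $s_1$ jumps, that each row contains at most $s_2$ jumps, and that these jumps are well separated. Then $s_1$ horizontal and $s_2$ vertical lines suffice, up to $\log$ factors. The proof splits the problem into one dimensional problems, one for each column and row. In each of these the count cannot be improved, so it may appear to be an intrinsic price of sampling along lines. There are two reasons to doubt this.

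\paragraph{1. Columns are not independent.}
The jumps of an image lie on curves. To describe $s$ curves of bounded curvature to precision $1/N$ takes about $s\sqrt N$ numbers, whereas $s$ lines contain about $sN$ samples.

\paragraph{2. A single line already distinguishes directions.}
Consider an edge $x=\gamma(y)$. Its contribution to the line with first frequency $k$ is a multiple of the Fourier transform of $y\mapsto e^{-2\pi ik\gamma(y)}$. For large $k$, the part of the edge near $y$ is seen near the position $-k\gamma'(y)$ on that line. Edges that cross the same column with different slopes thus appear at different places along the line. The obstacle is to exploit this in a convex program. Total variation cannot, because it lets contributions of different directions cancel at no cost.

\subsection{This paper's contribution}

We show that the column sparsity can be replaced by the \emph{parallel sparsity}, which is the largest number of edges that cross one column or row with nearly the same slope. The reconstruction minimizes length plus a small multiple of total absolute curvature, in the convex form studied by Chambolle and Pock \cite{CP}. Edges may be curved, have corners and cross one another. Separation is required only between nearly parallel edges. We also prove that the resulting error bound is optimal up to $\log$ factors, and that the curvature term cannot be dropped. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}.

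\subsection{Related works -- line sampling and directional regularization}

Apart from \cite{Poon}, the closest guarantees are those of Boyer, Bigot and Weiss \cite{BBW} and of Adcock, Boyer and Brugiapaglia \cite{ABB}. They concern wavelets, and the number of lines is governed by the sparsity of the wavelet coefficients along columns. Monajemi and Donoho \cite{MD} relate this type of sampling to block diagonal measurements and study its phase transition. Exact recovery from finitely many Fourier samples is known for some families of images with finitely many parameters, such as those with axis parallel edges \cite{HW} or with edges on the zero set of a trigonometric polynomial \cite{OJ}.

The correspondence between edge directions and sectors of the frequency plane underlies curvelets \cite{CD}. Kutyniok and Lim \cite{KL} used it to design nearly optimal schemes of isolated samples for shearlets, and obstacles to a general shearlet theory are examined in \cite{AFG}. In a similar spirit, velocity is used in \cite{AARW} to tell apart point sources in uniform motion. Convex curvature penalties on the space of positions and orientations were developed by Bredies, Pock and Wirth \cite{BPW} and in \cite{CP}. We know of no earlier proof that they reduce the number of Fourier lines.

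Our proof borrows the reduction to one dimensional dual certificates from \cite{Poon}. The quadratic weights and the smoothed error norm come from Cand\`es and Fernandez-Granda \cite{CFG}. Division by the symbol of a transport operator is the device behind the averaging lemmas of kinetic theory \cite{GLPS,DLM}. The new step is to use this device to split the line data of \emph{every} competitor in the minimization by direction, with an error that the curvature penalty absorbs.

\subsection{Notation}

Let $\T=\R/\Z$, $\Sp=\R/2\pi\Z$ and $e(t)=e^{2\pi it}$. Images are complex valued functions on $\T^2$, and $\hat u(k,l)=\int u(x,y)e(-kx-ly)\,dx\,dy$. As in \cite{Poon}, the first variable runs along a column. So a \emph{column} is a set $\T\times\{y\}$ and a \emph{row} is a set $\{x\}\times\T$. We write $\nm{\mu}$ for the total mass of $|\mu|$, and $\nm{u}_{TV}=\nm{\partial_xu}+\nm{\partial_yu}$. The marginal on $\T^2$ of a measure $\mu$ on $\T^2\times\Sp$ is $\Pi\mu$.

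Fix a smooth probability density $\varphi$ supported in the unit disc, and let $\varphi_N$ be the periodization of $N^2\varphi(N\,\cdot)$. We regard $\varphi_N*u$ as the image $u$ at resolution $1/N$.

Let $\Omega=(k_1,\dots,k_m)$ be a list of integers in $[N,2N]$. We sample the zero frequency, the horizontal lines $\{(k_i,l):|l|\le4N\}$ and the vertical lines $\{(l,k_i):|l|\le 4N\}$. For data $b$ on this set, and for a measure $\sigma$ on $\T$, put
$$
|b|_\Omega^2=|b(0,0)|^2+\frac1m\sum_{i=1}^m\sum_{|l|\le4N}\big(|b(k_i,l)|^2+|b(l,k_i)|^2\big),
\qquad A\sigma=m^{-1/2}\big(\hat\sigma(k_i)\big)_{i=1}^m .
$$
The Euclidean norm of $A\sigma$ is $|A\sigma|$. For $M\ge1$, let $\cG_M$ be the set of $g\in C^2(\T)$ with $\nm{g^{(i)}}_\infty\le M^i$ for $i=0,1,2$, and let $\nm{\sigma}_{(M)}=\sup_{g\in\cG_M}|\int g\,d\sigma|$. The positive constants $c$, $C$ and those implied by $\lesssim$ are absolute, and may change from line to line.

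\section{Key concepts}

We describe an image by the positions and the directions of its edges.

\begin{definition}[Lift]
A \emph{lift} of $u\in L^1(\T^2)$ is a pair $(\mu,\nu)$ of complex measures on $\T^2\times\Sp$ such that
$$
\partial_xu=\Pi(\sin\theta\,\mu),\qquad \partial_yu=-\Pi(\cos\theta\,\mu),
$$
and, for every smooth $\Phi(x,y,\theta)$,
\begin{equation}\label{eq:transport}
\int(\cos\theta\,\partial_x\Phi+\sin\theta\,\partial_y\Phi)\,d\mu+\int\partial_\theta\Phi\,d\nu=0 .
\end{equation}
For $\eps>0$, let $R_\eps(u)$ be the minimum of $\nm{\mu}+\eps\nm{\nu}$ over all lifts of $u$, and $+\infty$ if there are none.
\end{definition}

The minimum is attained by weak$^*$ compactness, and $R_\eps$ is convex because the constraints are linear. For real images, and with the extra constraint $\mu\ge0$, this is the functional of \cite{CP} with curvature cost $1+\eps|\kappa|$.

Suppose that a set $K$ has a piecewise $C^2$ boundary. Traverse the boundary with $K$ on the right, and record the position and the tangent angle $\theta$. At a corner, let $\theta$ turn while the position stays fixed. Let $\mu$ and $\nu$ be the images in $\T^2\times\Sp$ of arclength and of $d\theta$. Then \eqref{eq:transport} says that $d\Phi$ integrates to zero along a closed curve, and $(\mu,\nu)$ is a lift of $1_K$. Here $\nm\mu$ is the perimeter and $\nm\nu$ is the total absolute curvature. By linearity we obtain the \emph{natural lift} of $\sum_ja_j1_{K_j}$. The triples $(x,y,\theta)$ recorded away from the corners form its \emph{edge set}.

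\begin{definition}[Parallel sparsity]
Let $\Gamma\subset\T^2\times\Sp$ be a Borel set and let $0<\tau\le1$. A \emph{bundle} of $\Gamma$ is a set of one of the forms
$$
\{(x,\theta):(x,y,\theta)\in\Gamma,\ \cot\theta\in I\cap[-2,2]\},\qquad
\{(y,\theta):(x,y,\theta)\in\Gamma,\ \tan\theta\in I\cap[-2,2]\}.
$$
Here $I$ is a closed interval of length $2\tau$, and $y$ (respectively $x$) is fixed. We call $\Gamma$ \emph{$(r,\tau)$-sparse} if every bundle has at most $r$ elements.
\end{definition}

\begin{definition}[Separation]
Such a set has \emph{separation} $\Delta>0$ if any two distinct elements of a bundle have positions at distance at least $\Delta$ in $\T$.
\end{definition}

An edge set with at most $s$ points on each column and row is $(s,\tau)$-sparse for every $\tau$. When the directions are spread out, $r$ can be as small as about $1+s\tau$.

\section{Main theorem}\label{sec:main}

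Let $u$ be an image with a lift $(\mu_0,\nu_0)$, and let the data $b$ satisfy $|\hat u-b|_\Omega\le\delta$. Let $v$ be any solution of
\begin{equation}\label{eq:min}
\min_{z\in L^1(\T^2)}R_\eps(z)\quad\text{subject to}\quad|\hat z-b|_\Omega\le\delta .
\end{equation}
Solutions exist, again by compactness. Given an integer $r\ge1$ and an $(r,\tau)$-sparse set $\Gamma$, put
$$
E=\eps\nm{\nu_0}+|\mu_0|(\Gamma^c)+\sqrt{r/\tau}\;N\delta .
$$
The three terms account for curvature, for the edges left out of $\Gamma$, and for noise.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0\ge10$ such that the following holds whenever $N\ge C_0$ and $\eps\ge C_0/(N\tau^2)$.
\begin{itemize}
\item[(a)] Let $k_1,\dots,k_m$ be drawn independently and uniformly from $\{N+1,\dots,2N\}$, where
$$m\ge C_0\,r\log^4N .$$
With probability at least $1-1/N$, simultaneously for all $u,b,\delta,\tau,\eps$ as above and all $(r,\tau)$-sparse $\Gamma$ with separation $C_0/N$,
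$$
\nm{\varphi_N*(v-u)}_{TV}+\nm{\varphi_N*(v-u)}_{L^2}\lesssim E .
$$
\item[(b)] Let $\Omega=(N,N+1,2N)$ and $r=1$. For every $(1,\tau)$-sparse $\Gamma$,
$$
\nm{v-u}_{L^1}\lesssim E+\sqrt{E\,\nm{\mu_0}} .
$$
\end{itemize}
\end{theorem}

To discuss sharpness, fix $N$ and let $4\le r\le s$. Let $\cU(s,r)$ be the class of images with values in $\{-1,0,1\}$ that have a lift with $\nm{\mu_0},\nm{\nu_0}\le2s$, where $\mu_0$ is concentrated on an $(r,\frac r{16s})$-sparse set with separation $C_0/N$. Take $\delta=0$, $\tau=\frac r{16s}$, $\eps=C_0/(N\tau^2)$ and $m=\lceil C_0r\log^4N\rceil$. Theorem \ref{thm:main}(a) then gives
\begin{equation}\label{eq:upper}
\sup_{u\in\cU(s,r)}\nm{\varphi_N*(v-u)}_{TV}\lesssim\frac{s^3}{r^2N}\lesssim\frac{s^3\log^8N}{m^2N}.
\end{equation}
Since $\nm u_{TV}\lesssim s$, this is informative when $r\gtrsim s/\sqrt N$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds when $s\le cN$ is even and $4\le r\le s$.
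\begin{itemize}
\item[(a)] Let $s/\sqrt N\le r\le m\le cs$. For every continuous map $\mathcal M:L^1(\T^2)\to\R^{40mN}$ and every map $\mathcal D:\R^{40mN}\to L^1(\T^2)$,
$$
\sup_{u\in\cU(s,r)}\nm{\varphi_N*(\mathcal D(\mathcal Mu)-u)}_{TV}\gtrsim\frac{s^3}{m^2N}.
$$
\item[(b)] Let $\Lambda$ consist of the zero frequency and any $m\le cs/\log N$ horizontal or vertical lines of $\Z^2\cap[-4N,4N]^2$. There is $u\in\cU(s,r)$ such that every minimizer $v$ of the total variation, anisotropic or isotropic, subject to $\hat v=\hat u$ on $\Lambda$ satisfies
$$\nm{\varphi_N*(v-u)}_{TV}\ge s/2 .$$
\end{itemize}
\end{theorem}

\subsection{Remarks on the main result}

\paragraph{The price of sampling along lines:}
Our sampling pattern produces fewer than $40mN$ real numbers. By \eqref{eq:upper} and Theorem \ref{thm:lower}(a), Cartesian lines are therefore as good on $\cU(s,r)$ as any other continuous measurements, up to $\log$ factors. For $s=N^{2/5}$ and $r=4$, say, problem \eqref{eq:min} has error $O(sN^{-1/5})$ with $O(\log^4N)$ lines. Total variation minimization has error at least $s/2$ until it is given on the order of $N^{2/5}/\log N$ lines. Theorem \ref{thm:lower}(a) also shows that exact recovery is impossible in its range of parameters.

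\paragraph{Parallel sparsity is typically small:}
We record two consequences of Theorem \ref{thm:main}, both for exact data.

\begin{corollary}\label{cor}
Let $u=\sum_{j=1}^sa_j1_{K_j}$, where the $K_j$ have piecewise $C^2$ boundaries, and let $\delta=0$.
\begin{itemize}
\item[(a)] Suppose that on almost every column and almost every row, no two of the boundary crossings have parallel tangents. Let $v_N$ solve \eqref{eq:min} with $\Omega=(N,N+1,2N)$ and $\eps=N^{-1/2}$. Then $v_N\to u$ in $L^1$ as $N\to\infty$.
\item[(b)] Suppose that $|a_j|\le1$, and that each $K_j$ is convex, has diameter at most $1/2$ and contains a disc of radius $1/10$. Rotate and translate the $K_j$ independently and uniformly at random. Let $N\ge10C_0$ and $2\log N\le r\le s$. Put $\tau=cr/s$, with $c$ a small absolute constant, and $\eps=C_0/(N\tau^2)$. Fix $\Omega$ for which the conclusion of Theorem \ref{thm:main}(a) holds. Then $s^{-1}\nm{\varphi_N*(v-u)}_{TV}$ is bounded by a random variable with expectation
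$$\lesssim\frac{s^2}{r^2N}+\frac rN .$$
\end{itemize}
\end{corollary}

In (a), neither the lines nor the parameter $\eps$ depend on the image. At the other extreme, if all edges are parallel to the axes, then the parallel sparsity equals the column and row sparsity of \cite{Poon}, and nothing is gained.

\paragraph{Variants:}
The proof uses only that $|\hat v-\hat u|_\Omega\le2\delta$ and that $v$ has a lift of cost at most $\nm{\mu_0}+\eps\nm{\nu_0}$. One may therefore add any constraints that the true image and its lift satisfy, such as low frequency data or $\mu\ge0$. Remark \ref{rem:one} treats lines in a single direction.

\paragraph{Limitations:}
When $\tau$ is of order $r/s$, the noise term is small compared with $s$ only if $\delta\ll\sqrt s/N$. The method thus needs accurate measurements of high frequency lines, which carry little energy. Smooth variations of the image are not recovered and are counted in $|\mu_0|(\Gamma^c)$. We have not optimized the constants or studied discretizations of \eqref{eq:min}.

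\section{Proof}\label{sec:proof}

Lemma \ref{lem:split} shows that a short piece of a sampled line gives the data of those edges whose slopes lie in a short interval, up to an error controlled by curvature. Proposition \ref{prop:dual} uses this to reduce the theorem to one dimensional certificates for $r$ points. These are constructed in Lemma \ref{lem:cert}.

A \emph{window} at $\xi_0\in[-3,3]$ is a function $\chi(\xi)=\chi_0((\xi-\xi_0)/\tau)$, where $\chi_0$ is smooth, is supported in $[-1,1]$ and satisfies $\nm{\chi_0}_{C^4}\lesssim1$. For a measure $\mu$ on $\T^2\times\Sp$, put
$$\mu^\chi=\Pi\big(\sin\theta\,\chi(\cot\theta)\,\mu\big).$$
Functions of $\cot\theta$ are extended by continuity to $\sin\theta=0$.

\begin{lemma}\label{lem:split}
Let $(\mu,\nu)$ be a lift of $w$, and let $\chi$ be a window at $\xi_0$. There is $\eta\in L^1(\T^2)$ such that
$$
\widehat{\mu^\chi}(k,l)-\hat\eta(k,l)=2\pi ik\,\chi(-l/k)\,\hat w(k,l)\qquad(N\le k\le2N,\ l\in\Z)
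$$
and
$$
\nm\eta_{L^1}\lesssim\frac1N\int\frac{1+\cot^2\theta}{(\tau+|\cot\theta-\xi_0|)^2}\,d|\nu| .
$$
\end{lemma}

\begin{proof}
The function $H(\xi,\zeta)=(\chi(\xi)-\chi(\zeta))/(\xi-\zeta)$ is smooth on $\R^2$. For fixed $\zeta$, the function $\theta\mapsto H(\cot\theta,\zeta)$ is smooth on $\Sp$, because near $\sin\theta=0$ it equals $-\chi(\zeta)\sin\theta/(\cos\theta-\zeta\sin\theta)$. Let $G_\theta(\zeta)$ be its derivative in $\theta$.

Put $\zeta=-l/k$ and $\Phi=e(-kx-ly)H(\cot\theta,\zeta)$. Since $k\cos\theta+l\sin\theta=k\sin\theta\,(\cot\theta-\zeta)$,
$$
\cos\theta\,\partial_x\Phi+\sin\theta\,\partial_y\Phi=-2\pi ik\sin\theta\,\big(\chi(\cot\theta)-\chi(\zeta)\big)e(-kx-ly).
$$
So \eqref{eq:transport} gives
\begin{equation}\label{eq:comm}
\widehat{\mu^\chi}(k,l)-\chi(-l/k)\,\widehat{\partial_xw}(k,l)=\frac1{2\pi ik}\int e(-kx-ly)\,G_\theta(-l/k)\,d\nu .
\end{equation}
It remains to realize the right hand side as the Fourier coefficients of a small $L^1$ function.

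Fix $\psi\in C_c^\infty((1/2,3))$ with $\psi(a)=1/a$ on $[1,2]$. For a function $G$ on $\R$, let $[G]$ be the $L^1(\R^2)$ norm of the inverse Fourier transform of $(a,a')\mapsto\psi(a)G(-a'/a)$. An invertible linear change of the variables $(a,a')$ preserves this norm. Hence $[G]$ is unchanged when $G$ is translated or dilated. If $G$ is supported in $[-2,2]$, then $\psi(a)G(-a'/a)$ has $H^2(\R^2)$ norm $\lesssim\nm G_{C^2}$. By Cauchy--Schwarz and Plancherel, $[G]\lesssim\nm G_{C^2}$ in this case.

If $\sin\theta=0$, then $G_\theta=-\chi$ and $[G_\theta]\lesssim1$. Otherwise put $\xi=\cot\theta$ and $t_0=(\xi-\xi_0)/\tau$. Differentiation gives
$$
G_\theta(\xi_0+\tau t)=-\frac{1+\xi^2}{\tau^2}\,Q(t),\qquad
Q(t)=\frac{\chi_0(t)-\chi_0(t_0)-\chi_0'(t_0)(t-t_0)}{(t-t_0)^2}.
$$
If $|t_0|\ge2$, then $Q(t)=\chi_0(t)/(t-t_0)^2$, so $[Q]\lesssim t_0^{-2}$. If $|t_0|<2$, then $|Q^{(i)}(t)|\lesssim(1+|t|)^{-1-i}$ for $i\le2$. This follows from Taylor's formula for $|t|\le3$ and from the displayed expression for $|t|\ge3$. Split $Q$ with a smooth dyadic partition of unity. After dilation to $[-2,2]$, the piece at scale $2^j$ has $C^2$ norm $\lesssim2^{-j}$ for each $j\ge0$. So $[Q]\lesssim1$. In all cases,
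\begin{equation}\label{eq:kernel}
[G_\theta]\lesssim\frac{1+\cot^2\theta}{(\tau+|\cot\theta-\xi_0|)^2}.
\end{equation}

Let $K_\theta$ be the periodization of the inverse Fourier transform of $\psi(a/N)G_\theta(-a'/a)$. Then $\nm{K_\theta}_{L^1(\T^2)}\le[G_\theta]$, and $\hat K_\theta(k,l)=(N/k)G_\theta(-l/k)$ for $N\le k\le2N$. The map $\theta\mapsto K_\theta\in L^1(\T^2)$ is measurable, since every Fourier coefficient is continuous in $\theta$. By \eqref{eq:comm} and \eqref{eq:kernel}, the function
$$\eta=\frac1{2\pi iN}\int K_\theta\big(\cdot-(x,y)\big)\,d\nu(x,y,\theta)$$
has the required properties.
\end{proof}

\begin{proposition}[Dual certificates for bundles]\label{prop:dual}
Let $M\ge1$ and $\Delta>0$, and let $B$ be an absolute constant. Assume that for every $\Delta$-separated set $X\subset\T$ with $|X|\le r$, there is a continuous $W:\T\to[0,1]$ that vanishes on $X$ and has the following properties.
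\begin{itemize}
\item[(i)] For every measure $\sigma$ on $\T$,
$$\nm\sigma_{(M)}\le B\Big(\int W\,d|\sigma|+\sqrt r\,|A\sigma|\Big).$$
\item[(ii)] For all unimodular numbers $(\alpha_x)_{x\in X}$ there is a continuous $f$ with $f(x)=\alpha_x$ on $X$ and $|f|\le1-W$, such that for every measure $\sigma$ on $\T$,
$$\Big|\int f\,d\sigma\Big|\le\frac12\int W\,d|\sigma|+B\sqrt r\,|A\sigma| .$$
\end{itemize}
Let $u$, $v$ and $E$ be as in Section \ref{sec:main}, where $\Gamma$ is $(r,\tau)$-sparse with separation $\Delta$. Let $\eps\ge C_0/(N\tau^2)$, with $C_0$ large enough in terms of $B$. Then $w=v-u$ satisfies
\begin{equation}\label{eq:weak}
\Big|\int g\,d(\partial_xw)\Big|+\Big|\int g\,d(\partial_yw)\Big|\lesssim E
\end{equation}
for every $g\in C^2(\T^2)$ whose restrictions to all columns and rows lie in $\cG_M$.
\end{proposition}

\begin{proof}
Let $(\mu_1,\nu_1)$ be an optimal lift of $v$. Then $(\mu,\nu)=(\mu_1-\mu_0,\nu_1-\nu_0)$ is a lift of $w$. Since $u$ is feasible in \eqref{eq:min},
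\begin{equation}\label{eq:cost}
\nm{\mu_1}-\nm{\mu_0}\le\eps\nm{\nu_0}-\eps\nm{\nu_1},\qquad|\hat w|_\Omega\le2\delta .
\end{equation}

\emph{Step 1: splitting by direction.}
Fix smooth functions $\beta,p:\R\to[0,1]$, supported in $[-2,2]$ and $[-1,1]$ respectively, such that $\beta(\xi)+\beta(1/\xi)=1$ for $\xi\neq0$ and $\sum_{j\in\Z}p(\cdot-j)=1$. For integers $j$ with $|j\tau|\le3$, let $p_j(\xi)=\beta(\xi)p(\xi/\tau-j)$. The functions $p_j(\cot\theta)$ and $p_j(\tan\theta)$ together form a partition of unity on $\Sp$.

Fix $j$, and consider the following three windows at $j\tau$:
$$\chi^0=\sqrt{1+\xi^2}\,p_j,\qquad\chi^1=p_j,\qquad\chi^2=\xi\,p_j .$$
Write $P=p_j(\cot\theta)$ and $\sigma^a=\mu^{\chi^a}$ for $a=0,1,2$. Thus
$$
\sigma^0=\Pi(\sgn(\sin\theta)P\mu),\qquad\sigma^1=\Pi(\sin\theta\,P\mu),\qquad\sigma^2=\Pi(\cos\theta\,P\mu).
$$
Let $\eta^a$ be the function that Lemma \ref{lem:split} provides for $\chi^a$, and let $\lambda_i=P|\mu_i|$ for $i=0,1$.

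\emph{Step 2: one column.}
Let $\omega$ be the sum of Lebesgue measure on $\T$ and the $y$-marginal of $|\mu_0|+|\mu_1|$. Disintegrate all the above measures with respect to $\omega$, and denote the slices by a subscript $y$. For $\omega$-almost every $y$, let $t_y$ be the mass of $\lambda_{0,y}$ outside $\Gamma$, and let
$$
n_y=\sum_{a=0}^2\Big(\nm{\eta^a_y}+\sqrt r\,|A(\sigma_y^a-\eta_y^a)|\Big).
$$
The part of $\lambda_{0,y}$ inside $\Gamma$ is carried by the bundle in column $y$ with $I=[j\tau-\tau,j\tau+\tau]$. Let $X$ be the set of positions in this bundle, let $W$ be its weight, and put $S=\int W(x)\,d\lambda_{1,y}$. Since $W$ vanishes on $X$,
\begin{equation}\label{eq:weight}
\int W\,d|\sigma^a_y-\eta_y^a|\le S+t_y+\nm{\eta_y^a}\qquad(a=0,1,2).
\end{equation}

Distinct elements $(x,\theta)$ of the bundle have distinct positions. We can therefore choose unimodular $\alpha_x$ so that $\alpha_x\sgn(\sin\theta)\,\mu_{0,y}(\{(x,\theta)\})\ge0$ for each of them. The function $f$ from (ii) then satisfies
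\begin{align*}
\operatorname{Re}\int f(x)\sgn(\sin\theta)P\,d\mu_{0,y}&\ge\nm{\lambda_{0,y}}-2t_y,\\
\operatorname{Re}\int f(x)\sgn(\sin\theta)P\,d\mu_{1,y}&\le\nm{\lambda_{1,y}}-S .
\end{align*}
Subtracting, we obtain
$$S\le\nm{\lambda_{1,y}}-\nm{\lambda_{0,y}}+2t_y+\Big|\int f\,d\sigma_y^0\Big| .$$
Apply (ii) to $\sigma_y^0-\eta_y^0$ and use \eqref{eq:weight}. This bounds the last term by $S/2+C(t_y+n_y)$, so
$$S/2\le\nm{\lambda_{1,y}}-\nm{\lambda_{0,y}}+C(t_y+n_y).$$
In the same way, (i) and \eqref{eq:weight} give $\nm{\sigma^a_y}_{(M)}\lesssim S+t_y+n_y$. Together these show that
$$
c\sum_{a=1}^2\Big|\int g(\cdot,y)\,d\sigma_y^a\Big|\le\nm{\lambda_{1,y}}-\nm{\lambda_{0,y}}+C(t_y+n_y).
$$
The objects $X$, $W$ and $f$ no longer appear, and every term is measurable in $y$. Integration gives
\begin{equation}\label{eq:window}
c\sum_{a=1}^2\Big|\int g\,d\sigma^a\Big|\le\nm{\lambda_1}-\nm{\lambda_0}+C\Big(\lambda_0(\Gamma^c)+\int n_y\,d\omega\Big).
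\end{equation}

\emph{Step 3: summing the errors.}
For every $\xi\in\R$,
$$\sum_{|j\tau|\le3}\frac{1+\xi^2}{(\tau+|\xi-j\tau|)^2}\lesssim\tau^{-2}.$$
Indeed, for $|\xi|\le6$ we can compare with $\tau^{-2}\sum_j(1+|j|)^{-2}$, and for $|\xi|>6$ there are $O(1/\tau)$ bounded terms. By Lemma \ref{lem:split}, the sum of $\nm{\eta^a}_{L^1}$ over all $j$ and $a$ is therefore $\lesssim\nm\nu/(N\tau^2)$.

Now let $k\in\Omega$. By the same lemma, the measure $(\hat\sigma_y^a(k)-\hat\eta_y^a(k))\,d\omega(y)$ on $\T$ has Fourier coefficients $2\pi ik\chi^a(-l/k)\hat w(k,l)$. These vanish for $|l|>4N$, so the measure is a trigonometric polynomial times $dy$. Bounding the $L^1$ norm of the resulting $\C^m$-valued polynomial by its $L^2$ norm, we get
$$
\int|A(\sigma_y^a-\eta_y^a)|\,d\omega\lesssim N\delta_j,\qquad
\delta_j^2=\frac1m\sum_{i=1}^m\ \sum_{|l|\le4N,\ |l/k_i+j\tau|\le\tau}|\hat w(k_i,l)|^2 .
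$$
Each pair $(i,l)$ occurs for at most three $j$, so $\sum_j\delta_j^2\le12\delta^2$. There are $O(1/\tau)$ values of $j$, and hence $\sum_j\delta_j\lesssim\delta/\sqrt\tau$.

\emph{Step 4: conclusion.}
The map $(x,y,\theta)\mapsto(y,x,\pi/2-\theta)$ carries $(-\mu,\nu)$ to a lift of the transposed image. So the same estimates hold for $P=p_j(\tan\theta)$, using the rows and the vertical lines. Summing \eqref{eq:window} over the whole partition of unity shows that $c$ times the left hand side of \eqref{eq:weak} is at most
$$
\nm{\mu_1}-\nm{\mu_0}+C\Big(|\mu_0|(\Gamma^c)+\frac{\nm{\nu_0}+\nm{\nu_1}}{N\tau^2}+\sqrt{r/\tau}\,N\delta\Big).
$$
If $C_0\ge C$, then the term $-\eps\nm{\nu_1}$ in \eqref{eq:cost} cancels the contribution of $\nu_1$. What remains is $\lesssim E$.
\end{proof}

\begin{remark}\label{rem:one}
Fix $\Xi\ge1$, and suppose that we sample only the zero frequency and the horizontal lines $\{(k_i,l):|l|\le8\Xi N\}$, with $|\cdot|_\Omega$ changed accordingly. Suppose that $\Gamma\subset\{|\cot\theta|\le\Xi\}$, and use only column bundles, with $[-\Xi,\Xi]$ in place of $[-2,2]$. Then Proposition \ref{prop:dual}, and with it Theorem \ref{thm:main}, holds with constants depending on $\Xi$. To see this, use $\beta(\xi/(2\Xi))$ in place of $\beta(\xi)$, and allow windows at $|\xi_0|\le4\Xi+1$. Complete the partition of unity with the single function $P=1-\beta(\cot\theta/(2\Xi))$, which vanishes on $\Gamma$. For this $P$, inequality \eqref{eq:window} holds with $n_y=0$ and $c\le1/2$, because $\nm{\lambda_1}+\nm{\lambda_0}=\nm{\lambda_1}-\nm{\lambda_0}+2\lambda_0(\Gamma^c)$.
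\end{remark}

\begin{lemma}\label{lem:cert}
There are absolute constants $B$, $L$ and $C_1$ such that conditions (i) and (ii) of Proposition \ref{prop:dual} hold in each of the following cases.
\begin{itemize}
\item[(a)] With $M=N\ge L$ and $\Delta=L/N$, and with probability at least $1-1/N$, when $\Omega$ consists of $m\ge C_1r\log^4N$ independent uniform elements of $\{N+1,\dots,2N\}$.
\item[(b)] With $M=r=1$ and any $\Delta$, when $\Omega=(N,N+1,2N)$.
\end{itemize}
\end{lemma}

\begin{proof}
If $X$ is empty, take $W=1$ and $f=0$. From now on $X$ is nonempty.

(a) The integer $L\ge3$ is chosen at the end, and the other constants do not depend on it. Identify $h\in\C^N$ with the measure $\sum_{n=1}^Nh_n\delta_{n/N}$. On such measures, $A$ is a normalized random partial Fourier matrix. We use the restricted isometry theorem in the form \cite[Theorem 12.31]{FR}: if $m\ge CR\log^4N$, then with probability at least $1-N^{-\log^3N}$,
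$$\tfrac12\nm h_2^2\le|Ah|^2\le\tfrac32\nm h_2^2\quad\text{for all $h$ with at most $R$ nonzero entries.}$$
Take $R=L^2r$ and work on this event. Split an arbitrary $h$ into blocks $h^0,h^1,\dots$ of $R$ entries in order of decreasing modulus. Then $\sum_{i\ge1}\nm{h^i}_2\le\nm h_1/\sqrt R$. Applying the isometry bounds to each block gives
\begin{equation}\label{eq:rip}
\sqrt r\,\nm h_2\lesssim\sqrt r\,|Ah|+L^{-1}\nm h_1 .
\end{equation}

We first transfer this estimate to an arbitrary measure $\sigma$. Fix a smooth $\psi_0:\R\to[0,1]$ that is supported in $(1,2)$ and equals $1$ on $[5/4,7/4]$. Put
$$\Psi(t)=\frac1N\sum_k\psi_0(k/N)e(kt),\qquad h_n=\int\Psi(n/N-x)\,d\sigma(x).$$
Then $\hat h(k)=\psi_0(k/N)\hat\sigma(k)$ for $N<k\le2N$, so $|Ah|\le|A\sigma|$. Poisson summation gives $\sum_n|\Psi^{(i)}(n/N-x)|\lesssim N^i$ for $i\le2$, and therefore $\nm h_1\lesssim\nm\sigma_{(N)}$. By Parseval's identity and \eqref{eq:rip},
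\begin{equation}\label{eq:band}
\Big(\frac rN\sum_{5N/4\le k\le7N/4}|\hat\sigma(k)|^2\Big)^{1/2}\le\sqrt r\,\nm h_2\lesssim\sqrt r\,|A\sigma|+L^{-1}\nm\sigma_{(N)} .
\end{equation}

Next we build interpolating functions. Fix an even Schwartz function $F$ on $\R$ with $F(0)=1$, whose Fourier transform is nonnegative and supported in $[-1/4,1/4]$. Then $|F(t)|\le1-c_1\min(1,t^2)$ for some $c_1\in(0,1)$. Fix also a smooth $\vartheta:\R\to[0,1]$ that is supported in $(-1/2,1/2)$ and equals $1$ on $[-1/4,1/4]$. Write $X=\{x_j\}$. Given coefficients with $|\alpha_j|,|\alpha_j'|\le11$, let $F_j(t)=(\alpha_j+\alpha_j't)\,e(-3t/2)F(t)$ and
$$
q(x)=\sum_j\sum_{n\in\Z}F_j\big(N(x-x_j-n)\big),\qquad
f(x)=\sum_j\sum_{n\in\Z}\big(F_j\,\vartheta(\cdot/L)\big)\big(N(x-x_j-n)\big).
$$
The terms of $f$ have disjoint supports, so
$$f(x_j)=\alpha_j,\qquad f'(x_j)=N(\alpha_j'-3\pi i\alpha_j).$$
The separation of $X$ and the rapid decay of $F$ and its derivatives give $f,q\in C\cG_N$ and $f-q\in CL^{-1}\cG_N$. Moreover, $\nm q_{L^2}^2\le\nm q_\infty\nm q_{L^1}\lesssim r/N$, and $\hat q(-k)=0$ unless $5N/4\le k\le7N/4$. Cauchy--Schwarz and \eqref{eq:band} now yield
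\begin{equation}\label{eq:f}
\Big|\int f\,d\sigma\Big|\le C_2\big(\sqrt r\,|A\sigma|+L^{-1}\nm\sigma_{(N)}\big).
\end{equation}

Put $W(x)=c_1\min(1,N^2\dist(x,X)^2)$. Given $g\in\cG_N$, choose $\alpha_j=g(x_j)$ and $\alpha_j'=g'(x_j)/N+3\pi i\alpha_j$. Then $g-f$ and its derivative vanish on $X$, so $|g-f|\le C_3W$ by Taylor's formula. Use \eqref{eq:f} and take the supremum over $g$. For $L\ge2C_2$, this gives
$$\nm\sigma_{(N)}\le2C_3\int W\,d|\sigma|+2C_2\sqrt r\,|A\sigma| ,$$
which is (i). For (ii), take the prescribed unimodular $\alpha_j$ and $\alpha_j'=0$. Then $|f|\le1-W$. Substituting the last display into \eqref{eq:f} proves (ii), provided that $L\ge4C_2C_3$.

(b) Let $X=\{x_0\}$, and put $p=e(-N(x-x_0))$ and $q=e(-(x-x_0))$. The integrals of $p$, $pq$ and $p^2$ against $\sigma$ have moduli $|\hat\sigma(N)|$, $|\hat\sigma(N+1)|$ and $|\hat\sigma(2N)|$. So (ii) holds with
$$f=\tfrac13\alpha_{x_0}(p+pq+p^2),\qquad W=1-|f| .$$
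Since $9(1-|f|^2)=|1-p|^2+|1-q|^2+|p-q|^2$, we have $W\ge(|1-p|^2+|1-q|^2)/18$. By Taylor's formula, every $g\in\cG_1$ can be written as $g(x_0)+a(q-1)+O(|1-q|^2)$ with $|a|\le1$. Finally,
$$1=2p-p^2+(1-p)^2,\qquad q-1=pq-p+(1-p)(q-1).$$
Hence $g$ is a combination of $p$, $pq$ and $p^2$ with bounded coefficients, up to an error $O(W)$. This proves (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $C_0\ge\max(10,L,C_1)$ large enough for Proposition \ref{prop:dual}, and let $w=v-u$. Note that $|\hat w(0,0)|\le2\delta\lesssim E$.

(a) On the event of Lemma \ref{lem:cert}(a), which depends only on $\Omega$, $r$ and $N$, the bound \eqref{eq:weak} holds with $M=N$. If $\nm{g_0}_\infty\le1$, then a fixed multiple of $\varphi_N(-\,\cdot)*g_0$ is an admissible test function. By duality, $\nm{\varphi_N*w}_{TV}\lesssim E$. The $L^2$ bound follows from the Poincar\'e--Sobolev inequality $\nm{z-\hat z(0,0)}_{L^2}\lesssim\nm z_{TV}$ on $\T^2$.

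(b) By Lemma \ref{lem:cert}(b), the bound \eqref{eq:weak} holds with $M=1$. By \eqref{eq:cost}, $\nm w_{TV}\lesssim V:=\nm{\mu_0}+E$. Take a smooth Littlewood--Paley decomposition $w=\hat w(0,0)+\sum_{j\ge0}w_j$. Each piece can be written as
$$w_j=2^{-j}\big(J_j*\partial_xw+J_j'*\partial_yw\big),$$
where the derivatives of order $i\le2$ of the kernels $J_j$ and $J_j'$ have $L^1$ norm $\lesssim2^{ij}$. Using \eqref{eq:weak} and duality on the one hand, and $\nm w_{TV}\lesssim V$ on the other, we get $\nm{w_j}_{L^1}\lesssim\min(2^jE,2^{-j}V)$. The sum over $j$ is $\lesssim\sqrt{EV}\le E+\sqrt{E\nm{\mu_0}}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Both parts use the same family of images. Let $\tau=\frac r{16s}$. Let $\gamma$ be a $1$-periodic function with $\gamma'(y)=\dist(y,\Z)-1/4$, and put
$$\gamma_j(y)=j/s+\gamma(y-j/s).$$
Then $\gamma_{j+1}-\gamma_j\ge3/(4s)$ and $\gamma_{j+s}=\gamma_j+1$. For fixed $y$, an interval of length $\ell$ contains at most $2\ell s+2$ of the slopes $\gamma_1'(y),\dots,\gamma_s'(y)$.

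Let $g_1,\dots,g_s$ be smooth periodic functions with
\begin{equation}\label{eq:pert}
|g_j|\le1/N,\qquad|g_j'|\le\tau,\qquad|g_j''|\le1 .
\end{equation}
Let $S_i$ be the strip between the curves $x=\gamma_j(y)+g_j(y)$ for $j=2i-1$ and $j=2i$. Consider
$$u=\sum_{i=1}^{s/2}a_i1_{S_i},\qquad a_i=\pm1 .$$
Each curve has length and total absolute curvature at most $2$. All slopes are less than $1/2$ in modulus, so the row bundles are empty. A column bundle has at most $8\tau s+2\le r$ elements. If $c$ is small, the curves are at least $C_0/N\ge10/N$ apart on each column. Hence $u\in\cU(s,r)$.

(a) Take all $a_i=1$. Let $n=40mN$, $T=\lceil2n/s\rceil$ and $h=1/T$. For small $c$, the hypotheses give
$$\frac{10}N\le\frac s{160mN}\le h\le\frac s{80mN}\le\frac1{80\sqrt N}\le\tau .$$
Fix a smooth nonzero $\psi_1\ge0$, supported in $[1/4,3/4]$, which is bounded by $1$ together with its first two derivatives. For $t\in[-1,1]^{sT}$, let
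$$g_j(y)=h^2\sum_{i=0}^{T-1}t_{j,i}\,\psi_1(y/h-i)\qquad(0\le y<1).$$
These functions satisfy \eqref{eq:pert}. The corresponding image $u_t$ depends continuously on $t$ in $L^1$.

We use the construction of Hobby and Rice \cite{HR}. Given a unit vector $z\in\R^{n+1}$, cut $[0,sT]$ into consecutive intervals of lengths $sTz_i^2$, and form the step function that equals $\sgn z_i$ on the $i$th interval. Let $t(z)$ list the averages of this function over the $sT$ unit intervals. The map $z\mapsto t(z)$ is continuous and odd, and all but at most $n\le sT/2$ coordinates of $t(z)$ equal $\pm1$. By the Borsuk--Ulam theorem, there is $t=t(z)$ with $\mathcal Mu_t=\mathcal Mu_{-t}$.

The difference $w=u_t-u_{-t}$ is a sum of pieces indexed by $(j,i)$. Each piece has constant sign and $L^1$ norm $2|t_{j,i}|h^3\int\psi_1$, and the pieces are more than $2/N$ apart. Thus
$$\nm{\varphi_N*w}_{L^1}=\nm w_{L^1}\gtrsim sTh^3=sh^2 .$$
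On each column, $\varphi_N*w$ is supported in disjoint intervals of length $O(1/N)$. Therefore
$$\nm{\partial_x(\varphi_N*w)}\gtrsim N\nm{\varphi_N*w}_{L^1}\gtrsim Nsh^2\gtrsim\frac{s^3}{m^2N}.$$
The map $\mathcal D$ returns the same image for $u_t$ and $u_{-t}$. For one of them, the error is at least half of $\nm{\varphi_N*w}_{TV}$.

(b) Take all $g_j=0$. The Fourier coefficient of $\nabla1_{S_i}$ at $(k,l)\ne(0,0)$ is the difference of two integrals of the form
$$\int_0^1\big(1,-\gamma_j'(y)\big)\,e(-k\gamma_j(y)-ly)\,dy .$$
Split $[0,1]$ into at most three intervals, on each of which $\gamma_j''$ equals $1$ or $-1$. If $|k|\ge|l|$, van der Corput's second derivative estimate bounds the integral by $C|k|^{-1/2}$. If $|l|>|k|$, then $k\gamma_j'+l$ is monotone on each interval and has modulus at least $3|l|/4$, so the integral is $O(1/|l|)$. In both cases the coefficient is $O((|k|+|l|)^{-1/2})$.

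Let $z$ be the real trigonometric polynomial whose coefficients agree with $\hat u$ on $\Lambda\cup(-\Lambda)$ and vanish elsewhere. If the $a_i$ are independent uniform signs, then
$$
\mathbb E\nm{\nabla z}_{L^2}^2\lesssim s\sum_{(k,l)\in\Lambda\setminus\{0\}}\frac1{|k|+|l|}\lesssim sm\log N .
$$
So $\nm z_{TV}\lesssim\sqrt{sm\log N}$ for some choice of signs. The image $z$ is feasible, and the two total variations agree up to a factor $\sqrt2$. Hence, if $c$ is small, every minimizer $v$ satisfies
$$\nm{\varphi_N*v}_{TV}\le\nm v_{TV}\le C\sqrt{sm\log N}\le s/2 .$$
On the other hand, $\partial_xu$ is a sum of $s$ measures, each of constant sign and mass one, whose supports are more than $2/N$ apart. So $\nm{\varphi_N*u}_{TV}\ge s$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $(\mu_0,\nu_0)$ be the natural lift of $u$, and let $\Sigma$ be its edge set.

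(a) Let $\Gamma_\tau$ be the set of $P\in\Sigma$ such that every bundle of $\Sigma$ containing $P$ has one element. This set is $(1,\tau)$-sparse. By the area formula and the hypothesis, $|\mu_0|$-almost every point with $|\cot\theta|\le2$ lies on a column that has finitely many crossings, all with distinct slopes. The same holds for rows. So almost every point of $\Sigma$ belongs to $\Gamma_\tau$ for all small $\tau$, and $|\mu_0|(\Gamma_\tau^c)\to0$ as $\tau\to0$. Apply Theorem \ref{thm:main}(b) with $\tau=C_0^{1/2}N^{-1/4}$.

(b) Let $\Gamma$ be the set of $P\in\Sigma$ such that every bundle of $\Sigma$ containing $P$ has at most $r$ elements, and no other element at distance less than $C_0/N$ from $P$. Then $\Gamma$ is $(r,\tau)$-sparse with separation $C_0/N$.

Condition on one of the sets, say $K_1$, and fix an edge point $P$ of $K_1$ with $|\cot\theta|\le2$. Call another edge point a \emph{neighbour} of $P$ if it lies on the same column and its slope is within $2\tau$ of that of $P$. The set $K_1$ contributes at most one neighbour, and this neighbour is at distance at least $C_0/N$ from $P$. Otherwise $K_1$, which lies between the two tangent lines, would meet every column in a segment of length at most $C_0/N+\tau<1/5$. This is impossible, since $K_1$ contains a disc of radius $1/10$.

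The other sets are independent, and each contributes at most two neighbours. By invariance, the expected lifted arclength of each of them is a bounded multiple of the uniform measure on $\T^2\times\Sp$. So each contributes $O(\tau)$ neighbours in expectation, and $O(\tau/N)$ neighbours within distance $C_0/N$. Let $Z$ be the total number of neighbours that they contribute. For small $c$,
$$\mathbb P(Z>r-2)\le e^{2-r}\,\mathbb Ee^Z\le e^{2-r+Cs\tau}\lesssim e^{-r/2}\le1/N .$$
The probability of a neighbour within distance $C_0/N$ is $\lesssim s\tau/N\le r/N$. Rows are treated in the same way, so $\mathbb P(P\notin\Gamma)\lesssim r/N$ for every edge point $P$. Integrating along the boundaries gives $\mathbb E|\mu_0|(\Gamma^c)\lesssim sr/N$. Since $\nm{\nu_0}\le2\pi s$, Theorem \ref{thm:main}(a) completes the proof.
\end{proof}

\section{Conclusion}

The need for one Fourier line per edge in a column comes from total variation regularization, and is not imposed by Cartesian sampling itself. High frequency lines sort edges by direction, and a small convex curvature penalty is enough to make use of this. The number of lines then depends only on how many edges are nearly parallel. For images whose edge directions are spread out, Cartesian lines attain the best accuracy available from the same number of measurements, up to $\log$ factors.

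\end{document}
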